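# The Price of Correlated Summaries: Limits on the Accuracy of Stable Similarity Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Odd Sketches were motivated by the intuition that nearly identical summaries cannot give an accurate similarity estimate. We prove two forms of this intuition for arbitrary encodings.

First, suppose that every set has, in expectation, at most $\lambda$ elements whose deletion changes its summary. We determine the smallest possible mean square error for Jaccard similarity, including the leading constant as $\lambda\to\infty$. The error is the worst case over pairs of sets, of unbounded size, whose Venn diagram has approximately given positive proportions. For nearly equal set sizes and similarity $J$ close to 1 it is about $(1-J)/\lambda$, whatever the length of the summary.

Second, suppose that two binary summaries are compared by counting the positions where they differ, and that the count has a limiting mean $\mu$ and a limiting variance on large sets of equal size. Then the estimate of $1-J$ obtained by inverting the mean has first-order relative variance $\Omega(1/\mu)$, however the positions are correlated.

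**Keywords:** Set similarity; Odd Sketches; Sensitivity; Lower bounds

## 1. INTRODUCTION

A similarity sketch maps each finite set $A$ to a summary $\mathbb D(A)$, using random choices shared by all sets. From two summaries we wish to estimate

$$J(A,B)=\frac{|A\cap B|}{|A\cup B|}.$$

In duplicate detection the important values of $J$ are close to 1.

Mitzenmacher, Pagh and Pham [12] designed the Odd Sketch for this regime. They started from a diagnosis of $b$-bit minwise hashing: similar sets receive almost the same summary, so the estimate rests on a handful of bits. Their remedy makes the summary react more strongly to the set. This takes more permutations, and it means that more edits to a set force its summary to be rewritten.

The diagnosis concerned one scheme, whose positions are independent. A cleverer encoding might change rarely but say a great deal at each change. It might also correlate its positions, so that the number of disagreements is small but very predictable. We therefore ask:

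*If similar sets must receive nearly identical summaries, how accurately can their similarity be estimated, when the summaries may have any size and be computed in any way?*

We find that the diagnosis is a general law. Among sketches that change equally often, a coordinated random sample is asymptotically the most accurate. For sketches compared by counting disagreements, correlating the positions gains at most a constant factor at high similarity.

### 1.1 Earlier Work

#### 1.1.1 Minwise Hashing and Odd Sketches

Minwise hashing [1] stores the first element of a set under each of $k$ random orders, and has variance $J(1-J)/k$. Keeping only a $b$-bit hash of each element [10] gives variance

$$\frac{1-J}{k}\left(J+\frac1{2^b-1}\right).\tag{1}$$

The Odd Sketch [12] throws the $k$ minima into $n$ bins and keeps the parity of each bin. Its authors recommend $k=n/(4(1-J_0))$ for a target similarity $J_0$.

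SuperMinHash [4] and C-MinHash [11] reduce the variance by making the $k$ orders dependent. Another line of work improves the estimator for a given sample [2, 17]. In particular, Li and Church [9] combine a coordinated sample with the set sizes. Our upper bound is a linear version of their estimator.

#### 1.1.2 Lower Bounds

The lower bounds of Pagh, Stöckel and Woodruff [15] for intersection size, and of Hadar et al. [6] for correlation, charge for bits. They do not constrain long summaries that seldom change. O'Donnell, Wu and Zhou [14] bound the collision probabilities of a hash function, but not the information carried by its values.

Jayaram, Woodruff and Zhou [7] study streaming algorithms with few state changes, for frequency moments and heavy hitters. For cardinality estimation, sharp constants for space [16] and for state changes [8] are known within the class of linearizable sketches. We know of no earlier bound with a sharp constant that relates the stability of an arbitrary similarity sketch to its accuracy.

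The closest analogue we know is the kinetic uncertainty relation of statistical physics [3], which bounds the precision of a Markov process by its number of jumps. It does not apply directly here, because the summary of a randomly edited set need not evolve as a Markov process.

### 1.2 Our contribution

The *sensitivity* of a sketch is the expected number of elements of a set whose deletion changes the summary. Theorem 1 gives the optimal worst-case mean square error for sensitivity $\lambda$, as $\lambda\to\infty$, over sets of unbounded size near any given Venn diagram with three nonempty regions. For nearly equal set sizes it is

$$(1+o(1))\,\frac{J(1-J)}{\lambda}\cdot\frac{(1+J)^3}{2(1+3J)}.\tag{2}$$

The lower bound allows any estimator, even one that is given one of the sets in full. The last factor in (2) tends to 1 as $J\to1$. For large sets and high similarity this has three consequences.

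- No dependence among $k$ minwise hash functions, and no choice of estimator, improves the leading term $(1-J)/k$.
- Error of order $(1-J)^2/n$ requires sensitivity of order at least $n/(1-J)$. This is the order of the number of permutations recommended in [12].
- No $n$-bit sketch that can be merged under arbitrary unions achieves error of that order.

The proof rests on an information inequality (Lemma 3): a function says no more about the correlation between two vectors than a sample containing as many coordinates as it has pivotal ones.

Theorem 2 treats summaries that may change at every edit but differ in only $\mu$ positions at the similarity of interest. For estimators that invert the mean of this count, it gives first-order relative variance $\Omega(1/\mu)$. This order is tight, but we do not determine the constant.

## 2. STABLE SKETCHES

### 2.1 Sensitivity

Sets are finite subsets of $\{1,2,\ldots\}$. Summaries may take values in any set, and estimators may use the shared randomness. A sketch has *sensitivity at most* $\lambda$ if, for every $A$,

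$$\sum_{e\in A}\Pr[\mathbb D(A\setminus\{e\})\ne\mathbb D(A)]\le\lambda .$$

This is a form of the average sensitivity used in Boolean function analysis [13]. Postprocessing cannot increase it, so an Odd Sketch built from $k$ permutations has sensitivity at most $k$.

LEMMA 1. *Each of the following implies sensitivity at most $\lambda$.*

*(a) The summary consists of $\lambda$ hash values, each agreeing on $A$ and $B$ with probability at least $J(A,B)$. They may be dependent.*

*(b) The summary is the final state of an algorithm that reads the elements in increasing order and changes state at most $\lambda$ times in expectation. Each transition depends only on the state, the element and the shared randomness.*

*(c) The summary has $\lambda$ bits and, for each choice of the randomness, $\mathbb D(A\cup B)$ is a function of $\mathbb D(A)$ and $\mathbb D(B)$ for all $A,B$.*

PROOF. For (a), note that $J(A\setminus\{e\},A)=1-1/|A|$ and take a union bound. For (b), deleting an element that caused no change of state leaves the final state unchanged.

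For (c), fix the randomness, and let $C$ consist of the elements of $A$ whose deletion changes the summary. Suppose that $S,S'\subseteq C$, that $e\in S\setminus S'$, and that $\mathbb D(A\setminus S)=\mathbb D(A\setminus S')$. Merging both sides with $\mathbb D(A\setminus\{e\})$ gives $\mathbb D(A\setminus\{e\})=\mathbb D(A)$, a contradiction. So there are at least $2^{|C|}$ different summaries, and $|C|\le\lambda$. $\square$

The *shape* of a pair of sets is

$$(J,p,q)=\frac{(|A\cap B|,\ |A\setminus B|,\ |B\setminus A|)}{|A\cup B|}.$$

Fix a target shape with $J,p,q>0$, and put

$$H=\frac1J+\frac1p+\frac1q,\qquad v=\frac{(1+J)^2\,(J+\max(p,q))}{H}.$$

A pair is *$\eta$-close* if each entry of its shape is within $\eta$ of the target. Let $R(\lambda,\eta)$ be the infimum, over sketches of sensitivity at most $\lambda$ and over estimators $\hat J$, of

$$\sup_{(A,B)\ \eta\text{-close}}\mathbf E\big[(\hat J-J(A,B))^2\big].$$

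Throughout Section 2, implied constants depend only on the target shape.

THEOREM 1. *For all sufficiently small $\eta>0$ and sufficiently large $\lambda$,*

$$\frac{(1-O(\eta))\,v}{\lambda+O(\eta^{-2})}\ \le\ R(\lambda,\eta)\ \le\ \big(1+O(\eta+\lambda^{-1/3})\big)\frac v\lambda .$$

*In particular, $R(\lambda,\lambda^{-1/3})=(1+O(\lambda^{-1/3}))\,v/\lambda$. If $p\ge q$, the lower bound holds even when the estimator is given $B$ itself.*

Setting $p=q=(1-J)/2$ gives (2). Large sets are essential, since a set with at most $\lambda$ elements can be stored exactly. We prove the upper bound in Section 2.2 and the lower bound in Section 2.3.

### 2.2 Construction and Estimation

The optimal sketch stores a sample and a rounded set size. Let $h(e)$, for each element $e$, and $\zeta$ be independent and uniform in $[0,1]$. The empty set receives a special symbol.

**Algorithm 1** Stable Sample$(A,k)$

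1. $\varepsilon\leftarrow k^{-2/3}$
2. $s_A\leftarrow$ the least number of the form $\exp(\varepsilon(j+\zeta))$, $j\in\mathbb Z$, that is at least $|A|$
3. **return** $s_A$ and $\{e\in A: h(e)\le k/s_A\}$

Given two summaries, let $\tau=\min(1,k/s_A,k/s_B)$. We can count the elements with $h(e)\le\tau$ in $A\cap B$, $A\setminus B$ and $B\setminus A$. Call these counts $K_1,K_2,K_3$. Each gives an estimate of $|A\cap B|$, and we combine them as

$$\hat c=\frac1H\left(\frac{K_1/\tau}{J}+\frac{s_A-K_2/\tau}{p}+\frac{s_B-K_3/\tau}{q}\right).$$

The weights come from the target shape. Let $\hat a$ be $\hat c/(s_A+s_B)$, clipped to $[0,1/2]$, and output $\hat J=\hat a/(1-\hat a)$.

LEMMA 2. *For $k\ge1$, Algorithm 1 has sensitivity at most $k+2k^{2/3}$. On $\eta$-close pairs its mean square error is at most $(1+O(\eta+k^{-1/3}))\,v/k$.*

PROOF. The sensitivity bound is trivial for $|A|\le1$. Otherwise, deleting $e$ changes $s_A$ with probability at most

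$$\frac1\varepsilon\ln\frac{|A|}{|A|-1}\le\frac2{\varepsilon|A|}.$$

The element belongs to the sample with probability at most $k/|A|$. Summing over $e$ gives the first claim.

Let $t=|A\cup B|$ and condition on $\zeta$. The three counts are independent binomial variables. Rounding gives $\hat c$ a bias of $O(\varepsilon t)$. Since $(1-\tau)/\tau\le\max(s_A,s_B)/k$,

$$\mathbf{Var}[\hat c]\le\frac{1-\tau}{\tau}\cdot\frac{(1+O(\eta))\,t}{H}\le(1+O(\eta+\varepsilon))\frac{(J+\max(p,q))\,t^2}{Hk}.$$

Let $a=|A\cap B|/(|A|+|B|)$. Clipping can only reduce the error, and $|A|+|B|=(1+J(A,B))\,t$. Hence

$$\mathbf E(\hat a-a)^2\le(1+O(\eta+\varepsilon))\frac{J+\max(p,q)}{(1+J)^2Hk}+O(\varepsilon^2).$$

A binomial variable with variance $w$ has fourth central moment at most $3w^2+w$. Either $\tau=1$ and the counts are exact, or $\tau t\ge ke^{-\varepsilon}$. In both cases $\mathbf E(\hat a-a)^4=O(k^{-2})$, so $\mathbf E|\hat a-a|^3=O(k^{-3/2})$.

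Finally, $J(A,B)=a/(1-a)$, and therefore

$$(\hat J-J(A,B))^2=(1+J(A,B))^4(\hat a-a)^2+O(|\hat a-a|^3).$$

Taking expectations proves the second claim. $\square$

Choosing $k$ with $k+2k^{2/3}=\lambda$ gives the upper bound in Theorem 1.

### 2.3 Analysis

#### 2.3.1 An information inequality

Let $f$ be any function on $\{0,1\}^U$. Coordinate $e$ is *pivotal* at $x$ if flipping $x_e$ changes $f(x)$. This event does not depend on $x_e$. We write $\mathrm{KL}$ for relative entropy, with natural logarithms.

LEMMA 3. *Let $P$ and $Q$ be distributions on $\{0,1\}^2$ with full support, the same first marginal and the same second marginal. Draw $(X_e,Y_e)$, $e=1,\ldots,U$, independently, either all from $P$ or all from $Q$. Let $P_f$ and $Q_f$ be the resulting laws of $(f(X),Y)$, and let $T$ be the expected number of pivotal coordinates at $X$. Then*

$$\mathrm{KL}(P_f\,\|\,Q_f)\le T\cdot\mathrm{KL}(P\,\|\,Q).$$

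*Equality holds when $f$ returns a fixed subset of the coordinates.*

PROOF. We replace $X$ by $Y$ one coordinate at a time. Let

$$Z_e=(f(X),\,Y_1,\ldots,Y_e,\,X_{e+1},\ldots,X_U),$$

and let $\Delta_e$ be the relative entropy of its law under $P$ with respect to its law under $Q$. Then $\Delta_0=0$, and we must bound $\Delta_U$.

Fix $e$, work under $P$, and let $G$ be the event that $e$ is pivotal at $X$. Using fresh randomness, draw $Y'_e$ from $P(\cdot\mid X_e)$ if $G$ occurs, and from $Q(\cdot\mid X_e)$ otherwise.

Replacing $Y_e$ by $Y_e'$ does not change the law of $Z_e$. To see this, condition on $(X_i)_{i\ne e}$ and $(Y_i)_{i<e}$. These variables determine $G$ and are independent of $X_e$.

- If $G$ occurs, then $(X_e,Y_e')$ has law $P$, just as $(X_e,Y_e)$ does.
- If $G$ does not occur, then $f(X)$ is already determined. The only remaining entry is $Y'_e$, which has the common second marginal of $P$ and $Q$.

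Given $Z_{e-1}$, which includes $X_e$, the law of $Y_e'$ is

$$\gamma P(\cdot\mid X_e)+(1-\gamma)Q(\cdot\mid X_e),\qquad \gamma=\Pr[G\mid Z_{e-1}].$$

Under $Q$, the law of $Y_e$ given $Z_{e-1}$ is $Q(\cdot\mid X_e)$. In both experiments, $Z_e$ is obtained from $Z_{e-1}$ and the new bit by discarding $X_e$. Data processing, the chain rule and convexity now give

$$\Delta_e\le\Delta_{e-1}+\mathbf E\big[\gamma\,\mathrm{KL}\big(P(\cdot\mid X_e)\,\|\,Q(\cdot\mid X_e)\big)\big].$$

Since $X_e$ is part of $Z_{e-1}$, we may replace $\gamma$ by the indicator of $G$. That event is independent of $X_e$, and the first marginals agree, so the expectation equals $\Pr[G]\,\mathrm{KL}(P\|Q)$. Summing over $e$ proves the inequality.

If $f$ returns a fixed subset of the coordinates, each of them contributes $\mathrm{KL}(P\|Q)$ and the others contribute zero. $\square$

As a point of reference, take uniform marginals, let $Q$ be independent, and let $P$ approach the law with $Y=X$. The lemma then says that the entropy of $f(X)$ is at most $T$ bits. This is a form of the classical edge-isoperimetric inequality on the cube.

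#### 2.3.2 The lower bound

We use the van Trees inequality [5] in the following form. Consider a smooth family of distributions with a common finite support, indexed by $s\in[-\ell,\ell]$, with Fisher information $I(s)$. Draw $s$ with density $\ell^{-1}\cos^2(\pi s/2\ell)$. For every smooth $\psi$ and every estimator $\hat\psi$,

$$\mathbf E(\hat\psi-\psi(s))^2\ge\frac{(\mathbf E\,\psi'(s))^2}{\mathbf E\,I(s)+\pi^2/\ell^2}.\tag{3}$$

PROOF OF THE LOWER BOUND IN THEOREM 1. By symmetry, assume $p\ge q$. Take $\eta<\min(J,p,q)$, put $\ell=\eta/4$, and draw $s$ as above. For a large integer $M$, let $U=M^2$. Draw the indicator vectors $X,Y$ of $A,B\subseteq\{1,\ldots,U\}$ coordinatewise from

$$P_s(1,1)=\frac{J+s}M,\qquad P_s(1,0)=\frac{p-s}M,\qquad P_s(0,1)=\frac{q-s}M,$$

with the remaining probability on $(0,0)$. Neither marginal depends on $s$. The Fisher information of one coordinate is

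$$i(s)=\frac1M\left(\frac1{J+s}+\frac1{p-s}+\frac1{q-s}+O(1/M)\right).$$

Fix the shared randomness $\omega$, and let $T_\omega$ be the expected number of pivotal coordinates of the sketch at $X$. Being pivotal is independent of belonging to $A$, which has probability $(J+p)/M$. The sensitivity bound therefore gives

$$\mathbf E_\omega T_\omega\le\frac{\lambda M}{J+p}.\tag{4}$$

Let $I_\omega(s)$ be the Fisher information of $(\mathbb D(A),B)$. For a smooth family with common finite support, the relative entropy between parameters $s$ and $s'$ is $(I(s)/2+o(1))(s-s')^2$ as $s'\to s$. Lemma 3 thus implies $I_\omega(s)\le T_\omega\, i(s)$.

Apply (3) for each $\omega$ with

$$\psi(s)=\frac{J+s}{1-s},\qquad \psi'(s)=\frac{1+J}{(1-s)^2}.$$

Averaging over $\omega$, and using Jensen's inequality and (4), we obtain

$$\mathbf E(\hat J-\psi(s))^2\ge\frac{(1-O(\eta))(1+J)^2}{(1+O(\eta+1/M))\,\lambda H/(J+p)+16\pi^2/\eta^2}.\tag{5}$$

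The three regions of the Venn diagram have binomial sizes with means of order $M$. As $M\to\infty$, the shape of $(A,B)$ therefore converges in probability, uniformly in $s$, to

$$\frac{(J+s,\ p-s,\ q-s)}{1-s}.$$

The first entry is $\psi(s)$, and every entry is within $2\ell/(1-\ell)<\eta$ of the target.

We may assume $\hat J\in[0,1]$. Then the left side of (5) is at most the worst-case error on $\eta$-close pairs, plus a term that tends to zero as $M\to\infty$. Taking this limit completes the proof. $\square$

The vanishing terms do not depend on the sketch. So the lower bound also holds over finite universes, up to an additive term that tends to zero as the universe grows.

### 2.4 Threshold Tests

Duplicate detection often needs only a decision. Because Lemma 3 bounds relative entropy, it also limits how fast false positives can become rare.

COROLLARY 1. *Let $0<J_0<J_1<1$, put $c_i=2J_i/(1+J_i)$, and let*

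$$\kappa=c_1\ln\frac{c_1}{c_0}+2(1-c_1)\ln\frac{1-c_1}{1-c_0}+c_1-c_0 .$$

*Consider the two shapes with $p=q$ and similarities $J_1$ and $J_0$, and any $\eta>0$. Suppose a test based on a sketch of sensitivity at most $\lambda$ accepts every pair $\eta$-close to the first with probability at least $1-\beta>0$. Suppose it accepts every pair $\eta$-close to the second with probability at most $\varphi$. Then*

$$\varphi\ge\exp\left(-\frac{\lambda\kappa+\ln2}{1-\beta}\right).$$

PROOF. Use $M^2$ coordinates with $P_i(1,1)=c_i/M$ and $P_i(1,0)=P_i(0,1)=(1-c_i)/M$. Then $M\cdot\mathrm{KL}(P_1\|P_0)\to\kappa$, and $\mathbf E_\omega T_\omega\le\lambda M$ as in (4). By Lemma 3, the two laws of $(\omega,\mathbb D(A),B)$ have relative entropy at most $\lambda\kappa+o(1)$.

If the test accepts with probabilities $a_1$ and $a_0$, data processing bounds this relative entropy below by $a_1\ln(1/a_0)-\ln2$. The shapes concentrate, so $a_1\ge1-\beta-o(1)$ and $a_0\le\varphi+o(1)$. Let $M\to\infty$. $\square$

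## 3. COUNTING DIFFERING POSITIONS

Two summaries can be close even when the sensitivity is large. For example, one random checksum bit already has sensitivity $|A|/2$ on a set $A$.

Closeness alone does not limit a general estimator. Any $b$-bit summary can be written as a single 1 among $2^b$ positions, and then two summaries differ in at most two places. However, 1-bit minwise hashing and Odd Sketches use only the *number* $N(A,B)$ of differing positions. We show that this number cannot be both small and informative.

A sketch of fixed length has *mean curve* $\mu$ and *variance curve* $V$ if

$$\mathbf E[N(A,B)]\to\mu(J),\qquad \mathbf{Var}[N(A,B)]\to V(J)$$

whenever $|A|=|B|\to\infty$ and $J(A,B)\to J\in(0,1)$. The estimator that inverts $\mu$ has *first-order variance* $V(J)/\mu'(J)^2$, which is the variance of its linearization at $J$.

THEOREM 2. *If a binary sketch of any fixed length has mean curve $\mu$ and variance curve $V$, then wherever $\mu$ is differentiable,*

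$$\left(\frac{1-J^2}{2}\,\mu'(J)\right)^2\le22\,\mu(J)\,V(J).$$

*For strings over an arbitrary alphabet, the same holds with 44 in place of 22.*

So the first-order variance of a binary sketch, divided by $(1-J)^2$, is at least $(1+J)^2/(88\,\mu(J))$. The proof first removes all correlations between positions, and then treats one position at a time.

### 3.1 A Random Midpoint

Fix $\sigma:\{\pm1\}^U\to\{\pm1\}^n$ and $0<\theta<1/2$, and put $\rho=1-2\theta$. Draw $z$ uniformly from $\{\pm1\}^U$. Given $z$, draw all coordinates of $x$ and $y$ independently, with

$$\mathbf E[x_e\mid z]=\mathbf E[y_e\mid z]=\sqrt\rho\,z_e .$$

Then $x$ is uniform, and $y$ differs from it in each coordinate independently with probability $\theta$. Let $N$ be the Hamming distance between $\sigma(x)$ and $\sigma(y)$.

Let $\partial_e\sigma$ be half the difference between the values of $\sigma$ at $x_e=1$ and at $x_e=-1$. Define the vectors

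$$m(z)=\mathbf E[\sigma(x)\mid z],\qquad g_e(z)=\mathbf E[\partial_e\sigma(x)\mid z].$$

Given $z$, the variables $\xi_e=x_e-\sqrt\rho\,z_e$ are independent, with mean 0 and variance $1-\rho$. Since $\sigma-x_e\partial_e\sigma$ does not depend on $x_e$,

$$\mathbf E[\sigma(x)\xi_e\mid z]=(1-\rho)g_e,\qquad m=\bar m_e+\sqrt\rho\,z_eg_e,\tag{6}$$

where neither $\bar m_e$ nor $g_e$ depends on $z_e$.

For position $i$, let $u_i=1-m_i^2$ be the conditional variance of $\sigma_i(x)$, and set

$$W_i=(1-\rho)\sum_e\mathbf E\,g_{e,i}^2,\qquad F_i=2\rho(1-\rho)\sum_e\mathbf E\,g_{e,i}^4 .$$

The Fourier expansion [13] gives

$$\mathbf E\,m_i^2=\sum_S\rho^{|S|}\hat\sigma_i(S)^2,\qquad \sum_e\mathbf E\,g_{e,i}^2=\sum_S|S|\rho^{|S|-1}\hat\sigma_i(S)^2 .$$

As $n-2N=\langle\sigma(x),\sigma(y)\rangle$, it follows that

$$2\,\mathbf E[N]=\sum_i\mathbf E\,u_i,\qquad 2\theta\frac{d}{d\theta}\mathbf E[N]=\sum_iW_i .\tag{7}$$

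The same expansion shows that $\mathbf E[N]$ is nondecreasing and concave in $\theta$.

### 3.2 Variance Bound

LEMMA 4. $\ 4\,\mathbf{Var}[N]\ge\sum_i(\mathbf E\,u_i^2+F_i)$.

PROOF. Given $z$, the vectors $\sigma(x)$ and $\sigma(y)$ are independent, with mean $m$ and a common covariance matrix $C$. Expanding their inner product around $m$ gives

$$4\,\mathbf{Var}[N\mid z]=\sum_{i,j}C_{ij}^2+2\,\mathbf{Var}[\langle m,\sigma(x)\rangle\mid z].$$

The first term is at least $\sum_iC_{ii}^2=\sum_iu_i^2$. By (6) and Bessel's inequality for the $\xi_e$, the second is at least $2(1-\rho)\sum_e\langle m,g_e\rangle^2$.

By (6) again,

$$\langle m,g_e\rangle=\langle\bar m_e,g_e\rangle+\sqrt\rho\,z_e\|g_e\|^2 .$$

Averaging its square over $z_e$ gives at least $\rho\|g_e\|^4\ge\rho\sum_ig_{e,i}^4$. The lemma follows because $\mathbf{Var}[N]\ge\mathbf E\,\mathbf{Var}[N\mid z]$. $\square$

### 3.3 One Position

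The next lemma separates the small changes in $m_i$ from the large ones. For the small changes we use Hölder's inequality, as in the standard proofs of level-1 inequalities [13].

LEMMA 5. *For each position $i$, $\ W_i^2\le11\,\mathbf E[u_i]\,(\mathbf E\,u_i^2+F_i)$.*

PROOF. Drop the index $i$, and let $z^e$ be $z$ with coordinate $e$ flipped. By (6),

$$d_e:=|m(z)-m(z^e)|=2\sqrt\rho\,|g_e(z)| .$$

Call $e$ *light at* $z$ if $d_e\le u(z)$.

*Light coordinates.* Fix $z$, and put

$$L=\sum_{e\text{ light}}g_e\xi_e,\qquad w=(1-\rho)\sum_{e\text{ light}}g_e^2 .$$

We claim that $w^2\le2u^3$. Expectations in the proof of this claim are conditional on $z$.

By (6), $\mathbf E[\sigma L]=\mathbf E[L^2]=w$, so Cauchy–Schwarz gives $w\le u$. This proves the claim when $u\ge1/2$ or $u=0$. Assume from now on that $0<u<1/2$ and $w>0$.

We have

$$\mathbf E\,\xi_e^4-3(1-\rho)^2=(1-\rho)(6\rho-2)\le4\rho(1-\rho).$$

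Light coordinates satisfy $4\rho g_e^2\le u^2$, so $\mathbf E[L^4]\le3w^2+u^2w$.

The bit $\sigma(x)$ differs from the sign of $m$ with probability $\nu=u/(2(1+|m|))$. Since $|m|>1/\sqrt2$, we have $16\nu^3\le u^3/2$. Hölder's inequality applied to $w=\mathbf E[(\sigma-\operatorname{sign}m)L]$ gives

$$w^4\le16\nu^3\,\mathbf E[L^4]\le\tfrac12u^3(3w^2+u^2w).$$

Writing $w=cu^{3/2}$, we get $2c^3\le3c+1$. This forces $c<\sqrt2$ and proves the claim. Averaging over $z$,

$$\mathbf E\,w\le\sqrt2\,\mathbf E\,u^{3/2}\le\sqrt{2\,\mathbf E[u]\,\mathbf E[u^2]}.\tag{8}$$

*The remaining coordinates.* Suppose that $e$ is light at neither $z$ nor $z^e$. Let $b=\min(|m(z)|,|m(z^e)|)$, so that $d_e>1-b^2$. If $m(z)m(z^e)\ge0$, then $d_e\le1-b\le1-b^2$, which is impossible. So the signs differ, and $d_e\ge2b$. Thus $d_e>1-d_e^2/4$, which implies $4\rho g_e^2=d_e^2>2/3$.

Let $W'$ be the contribution of these pairs $(z,e)$ to $W$. Each has $g_e^2\le6\rho g_e^4$, so $W'\le3F$. Bessel's inequality gives $W'\le W\le\mathbf E\,u$. Therefore

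$$W'\le\sqrt{3F\,\mathbf E\,u}.\tag{9}$$

Every other pair $(z,e)$ is light at $z$ or at $z^e$, and $g_e$ has the same value at both points. Hence $W\le2\,\mathbf E\,w+W'$. By (8), (9) and Cauchy–Schwarz,

$$W\le\sqrt{\mathbf E\,u}\left(\sqrt{8\,\mathbf E\,u^2}+\sqrt{3F}\right)\le\sqrt{11\,\mathbf E[u]\,(\mathbf E\,u^2+F)}.\qquad\square$$

### 3.4 Accuracy of the Count

PROOF OF THEOREM 2. Take square roots in Lemma 5, sum over $i$, and apply Cauchy–Schwarz. With (7) and Lemma 4, this gives

$$\left(\theta\frac{d}{d\theta}\mathbf E[N]\right)^2\le22\,\mathbf E[N]\,\mathbf{Var}[N].\tag{10}$$

The inequality also holds for random $\sigma$. Apply it for each $\sigma$, use Cauchy–Schwarz again, and bound the expected conditional variance by the total variance.

Represent $x$ by the set $A_x$ that contains $2e$ when $x_e=1$ and $2e-1$ when $x_e=-1$, and let $\sigma(x)=\mathbb D(A_x)$. All these sets have size $U$. As $U\to\infty$, the similarity $J(A_x,A_y)$ converges almost surely to

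$$J(\theta)=\frac{1-\theta}{1+\theta}.$$

Since $N$ is bounded, its mean and variance converge to $\mu(J(\theta))$ and $V(J(\theta))$.

By monotonicity and concavity, (10) remains true if the derivative is replaced by the difference quotient between $\theta$ and any $\theta'\in(\theta,1/2)$. Let $U\to\infty$ and then $\theta'\to\theta$. Since $\theta J'(\theta)=-(1-J^2)/2$, we obtain the binary case.

For a general alphabet, encode each symbol by its indicator vector. Only finitely many symbols occur for fixed $U$ and fixed randomness. This doubles $N$, so (10) holds with 44, and the same limit applies. $\square$

## 4. COMPARISON WITH KNOWN SCHEMES

We compare existing schemes with the bounds, for $p=q$.

**Minwise hashing** has sensitivity at most $k$. Its variance exceeds (2), with $\lambda=k$, by the factor $2(1+3J)/(1+J)^3$. This is about 1.48 at $J=0.5$ and 1.08 at $J=0.9$, and it tends to 1 as $J\to1$.

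**$b$-bit minwise hashing** has sensitivity at most $\lambda=k(1-2^{-b})$, since a new minimum has the same hash with probability $2^{-b}$. By (1), its variance is asymptotic to $(1-J)/\lambda$ as $J\to1$, for every $b$. Its summaries are therefore asymptotically as accurate as any equally stable ones.

**Parity sketches** trade stability for space. Consider the variant of the Odd Sketch with independent bins, where each of $n$ bits is the exclusive-or of $r$ independent 1-bit minhashes. The case $r=2$ is the $\frac12$-bit scheme of [10]. The sensitivity is at most $\lambda=nr/2$, and $N$ is binomial with parameters $n$ and $(1-J^r)/2$.

The estimator $\hat J=\max(0,1-2N/n)^{1/r}$ is bounded, and smooth near the mean of $N/n$. A Taylor expansion gives

$$\lim_{n\to\infty}n\,\mathbf E(\hat J-J)^2=\frac{1-J^{2r}}{r^2J^{2r-2}}.$$

Fix $\alpha>0$ and take $r=\lceil\alpha/(1-J)\rceil$. As $n\to\infty$ and then $J\to1$, the mean square error is asymptotic to

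$$\frac{e^{2\alpha}-1}{\alpha^2}\cdot\frac{(1-J)^2}{n}\ \sim\ \frac{e^{2\alpha}-1}{2\alpha}\cdot\frac{1-J}{\lambda}.$$

A small constant $\alpha$ therefore keeps the error of order $(1-J)^2/n$, while coming within a factor $1+O(\alpha)$ of Theorem 1. The relative variance is then $(1+O(\alpha))/\mathbf E[N]$, so the order of Theorem 2 cannot be improved.

## 5. CONCLUSION

The limit that motivated Odd Sketches holds for arbitrary encodings. On large sets, the frequency with which a summary changes determines its best possible accuracy, down to the leading constant. When summaries are compared by counting disagreements, the expected count bounds the first-order accuracy up to a constant factor.

Two questions remain. We do not know whether the constant 22 in Theorem 2 can be replaced by $1+o(1)$ as $J\to1$. We also do not know whether a similar bound holds for every estimator that is a function of the count, since Theorem 2 controls only its mean and variance.
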